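\documentclass[a4paper, 11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\Fup}{\mathcal{F}_{\uparrow}}

\begin{document}

\title{A short proof that the safe Hosmer-Lemeshow test has power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the power theorem of Henzi, Puke, Dimitriadis and Ziegel for their e-value test of calibration. The proof rests on one identity: moving a probability $q$ to $q+tq(1-q)$ multiplies the likelihood of a binary outcome $y$ by $1+t(y-q)$. Applied to the forecasts, it shows that every miscalibration can be exploited by a monotone bet. Applied to isotonic regression, it shows that a single outcome has little influence on the fit, and an induction then bounds the e-value from below. Neither conditional expectations given $\sigma$-lattices nor regret bounds from online learning are needed. We obtain the theorem under a weaker moment condition, and with the error term $6\sqrt{n}$ in place of $C\sqrt{n}\log n$.
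\end{abstract}

\section{Introduction}

Let $(P_i,Y_i)_{i=1}^n$ be independent copies of a pair $(P,Y)$ with distribution $\Q$, where $Y\in\{0,1\}$ is an outcome and $P$ is a forecast of the probability that $Y=1$. The forecast is calibrated if $\Q$ belongs to
\[
\mathcal{H}=\{\Q \mid \EQ(Y\mid P)=P \text{ almost surely}\}.
\]
The classical test of $\mathcal{H}$, due to \citet{HL1980}, depends on a choice of bins. \citet{Henzi2024} replace the bins by isotonic regression and measure the evidence against $\mathcal{H}$ by an e-value. Their main result, Theorem 2.1 in the arXiv version to which we refer throughout, has three parts. There is a best monotone recalibration of $P$; it improves the logarithmic score exactly when $\Q\notin\mathcal{H}$; and the logarithm of the e-value falls short of the accumulated improvement by at most $C\sqrt{n}\log n$.

The work lies in the last two parts. For the second, \citet{Henzi2024} introduce a conditional expectation given a $\sigma$-lattice \citep{Brunk1965}, treat its intervals of constancy and of strict increase separately, and reassemble the pieces by a limiting argument. For the third, they combine a lemma, a theorem and the proof of a further theorem of \citet{Kotlowski2017} on online isotonic regression. We know of no other proof of the full result.

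In Section \ref{sec:power}, we derive both parts from the same elementary perturbation of a Bernoulli likelihood. The only outside tools are Helly's selection theorem, Fatou's lemma, Jensen's inequality and the density of polynomials. Of isotonic regression we use nothing but its definition, and tied forecasts need no separate treatment.

Several of the ideas have earlier sources. For the first part we keep the argument of \citet{Henzi2024}. Detecting miscalibration by a small smooth change of the forecast is the approach of \citet{Blasiok2023}. Their post-processing maps for the cross-entropy loss are monotone, so their results also yield the difficult implication of the second part. Our version uses polynomial directions along which the likelihood ratio is exactly linear. In the third part, the induction is a multiplicative form of the reduction from regret to leave-one-out loss in \citet[Lemma 2.1]{Kotlowski2017}, and we follow their plan of bounding the influence of one outcome. The closest recent result is \citet[Theorem 4]{Manokhin2026}, which gives an exact formula for the excess leave-one-out logarithmic loss of the predictor used here, and the bound $2\sqrt{2/n}$, when the forecasts are distinct. The absence of a logarithm at the leave-one-out level is therefore not new. None of these results is assumed below, and Section \ref{sec:discussion} compares the arguments further.

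\section{Power of the HL e-value}\label{sec:power}

\subsection{Preliminaries}

As in \citet{Henzi2024}, all forecasts are assumed to lie in $(0,1)$. For $q\in[0,1]$, $p\in(0,1)$ and $y\in\{0,1\}$, put
\[
L(q,y)=\begin{cases} q, & \text{if } y=1,\\ 1-q, & \text{if } y=0,\end{cases}
\qquad\qquad
E_q(p,y)=\frac{L(q,y)}{L(p,y)}.
\]
We write $\Fup$ for the set of nondecreasing maps $\pi\colon[0,1]\to[0,1]$, and set $\log 0=-\infty$. The growth rate of the bet on $\pi(P)$ against $P$ is
\[
R_{\Q}(\pi)=\EQ\big[\log E_{\pi(P)}(P,Y)\big].
\]

\subsection{A single observation}

If $q\in[0,1]$ and $|t|\le 1$, then $q+tq(1-q)\in[0,1]$, and inserting $y=1$ and $y=0$ shows that
\begin{equation}\label{eq:tilt}
L\big(q+tq(1-q),\,y\big)=L(q,y)\,\big(1+t(y-q)\big).
\end{equation}
This is the familiar way of writing a likelihood ratio as a linear bet, which \citet[Section 2.2]{Henzi2024} record for proving the validity of their test. Here it will give the power.

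\subsection{The symmetrized e-value}

Given forecasts $p_1,\dots,p_n$, call $g\in[0,1]^n$ isotonic if $g_j\le g_m$ whenever $p_j\le p_m$. The isotonic regression of $y\in\{0,1\}^n$ is the isotonic vector that maximizes $\prod_{j=1}^n L(g_j,y_j)$. The maximum is attained by compactness and is at least $2^{-n}$, and the maximizer is unique by strict concavity of the logarithm.

To predict an outcome from earlier observations, append its forecast to these observations, once with the outcome $0$ and once with the outcome $1$. Let $a$ and $b$ be the values of the two isotonic regressions at the appended point. Since the maximal likelihoods are positive, $a<1$ and $b>0$. The Venn-Abers prediction \citep{VovkPetej2014,Vovk2015} is the number $q$ given by
\begin{equation}\label{eq:va}
q=\frac{b}{1+b-a},\qquad\text{so that}\qquad 1-q=\frac{1-a}{1+b-a}.
\end{equation}
It does not depend on the order of the earlier observations, and it equals $1/2$ if there are none.

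For a permutation $\sigma$ of $\{1,\dots,n\}$, let $q_{\sigma,i}$ be this prediction at $P_{\sigma(i)}$, computed from $(P_{\sigma(j)},Y_{\sigma(j)})_{j<i}$. The e-value of \citet[Algorithm 1]{Henzi2024}, denoted there by $E_{\mathrm{HL},n,\mathrm{sym}}$, is
\begin{equation}\label{eq:esym}
E^{\mathrm{sym}}_n=\frac{1}{n!}\sum_{\sigma}\prod_{i=1}^n E_{q_{\sigma,i}}\big(P_{\sigma(i)},Y_{\sigma(i)}\big),\qquad E^{\mathrm{sym}}_0=1.
\end{equation}

\subsection{The power guarantee}

\begin{thm}\label{thm:power}
Suppose that $(P_1,Y_1),\dots,(P_n,Y_n),(P,Y)$ are iid, and that their distribution $\Q$ satisfies
\begin{equation}\label{eq:moment}
\EQ\big[\,|\log P|+|\log(1-P)|\,\big]<\infty.
\end{equation}
\begin{itemize}
\item[(i)] The function $R_{\Q}$ attains its maximum over $\Fup$ at some $\pi^*$, and $\pi^*(P)$ is almost surely unique.
\item[(ii)] The maximum $D(\Q)=R_{\Q}(\pi^*)$ is nonnegative, and it is zero if and only if $\Q\in\mathcal{H}$.
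\item[(iii)] For every realization of the sample and every $\pi\in\Fup$, in particular for $\pi=\pi^*$,
\begin{equation}\label{eq:main}
E^{\mathrm{sym}}_n\ \ge\ e^{-6\sqrt{n}}\prod_{i=1}^n E_{\pi(P_i)}(P_i,Y_i).
\end{equation}
Consequently, $\EQ[\log E^{\mathrm{sym}}_n]\ge nD(\Q)-6\sqrt{n}$.
\end{itemize}
\end{thm}

This contains the theorem of \citet{Henzi2024}. Their assumption $\EQ[(\log P)^2+(\log(1-P))^2]<\infty$ implies \eqref{eq:moment}, and for $n\ge2$ their error term $C\sqrt{n}\log n$ follows with $C=6/\log 2$. The restriction $n\ge 2$ is implicit in their statement. For $n=1$ that error term is zero, whereas a calibrated constant forecast $P=1/4$ and the outcome $Y_1=0$ give $E^{\mathrm{sym}}_1=2/3<1$.

\begin{proof}[Proof of Theorem \ref{thm:power}]
\emph{Part (i).} We have $R_{\Q}(\pi)=\EQ[\log L(\pi(P),Y)]-\EQ[\log L(P,Y)]$. The first expectation lies in $[-\infty,0]$, and the second is finite by \eqref{eq:moment}. As $R_{\Q}(\mathrm{id})=0$, the supremum of $R_{\Q}$ over $\Fup$ lies in $[0,\infty)$. By Helly's selection theorem, some maximizing sequence $(\pi_k)$ converges pointwise to a function $\pi^*\in\Fup$. Fatou's lemma for the nonnegative variables $-\log L(\pi_k(P),Y)$ shows that $\pi^*$ attains the supremum. The map $q\mapsto L(q,y)$ is affine and injective, and the logarithm is strictly concave. So if two maximizers differed at $P$ with positive probability, their average would be strictly better.

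\medskip
\emph{Part (ii).} We have just seen that $D(\Q)\ge0$. If $\Q\in\mathcal{H}$, then $\EQ[E_{\pi^*(P)}(P,Y)\mid P]=\pi^*(P)+1-\pi^*(P)=1$, and Jensen's inequality gives $D(\Q)\le 0$.

For the converse, fix an integer $r\ge0$ and let
\[
\mu_r=\EQ[P^r(Y-P)]\in[-1,1],\qquad \pi(p)=p+\tfrac12\mu_r\,p^{r+1}(1-p).
\]
The derivative of $p^{r+1}(1-p)$ is $(r+1)p^r(1-p)-p^{r+1}$. This is a difference of two binomial probabilities, so it lies in $[-1,1]$. Hence $\pi$ is increasing, and since it fixes $0$ and $1$, it belongs to $\Fup$. By \eqref{eq:tilt} with $q=P$ and $t=\mu_rP^r/2$, and since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\begin{equation}\label{eq:bet}
\log E_{\pi(P)}(P,Y)=\log\big(1+\tfrac12\mu_rP^r(Y-P)\big)\ \ge\ \tfrac12\mu_rP^r(Y-P)-\tfrac14\mu_r^2 .
\end{equation}
Taking expectations yields $D(\Q)\ge\mu_r^2/4$. Thus if $D(\Q)=0$, the bounded variable $\EQ(Y\mid P)-P$ is orthogonal to all polynomials in $P$. Polynomials are dense in $L^2$ of any probability measure on $[0,1]$, so this variable vanishes almost surely.

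\medskip
\emph{Part (iii).} Fix a realization $(p_i,y_i)_{i=1}^n$. Both sides of \eqref{eq:main} are symmetric in the observations, so assume $p_1\le\dots\le p_n$. Let $g$ be the isotonic regression of $y$. We bound the effect of changing one outcome, sum this bound over the outcomes, and conclude by induction.

Let $z\in\{0,1\}^n$ differ from $y$ in one coordinate, and let $h$ be its isotonic regression. We claim that
\begin{equation}\label{eq:shift}
h_i-g_l\le\frac{1}{l-i+1}\qquad\text{for } 1\le i\le l\le n.
\end{equation}
Consider the set $J=\{j \mid h_j\ge h_i,\ g_j\le g_l\}$, which contains $i,\dots,l$. For $j\in J$, raise $g_j$ by $tg_j(1-g_j)$ and lower $h_j$ by $th_j(1-h_j)$. Both vectors remain isotonic for small $t>0$. Indeed, let $p_j\le p_m$. Strict inequalities between the $j$th and the $m$th coordinate persist; if $g_j=g_m$, then $j\in J$ implies $m\in J$; and if $h_j=h_m$, then $m\in J$ implies $j\in J$. Neither likelihood can increase, so \eqref{eq:tilt} gives
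\[
\prod_{j\in J}\big(1+t(y_j-g_j)\big)\le1,\qquad \prod_{j\in J}\big(1-t(z_j-h_j)\big)\le1.
\]
Differentiating at $t=0$, we find $\sum_{j\in J}(y_j-g_j)\le0\le\sum_{j\in J}(z_j-h_j)$. Therefore
\[
|J|\,(h_i-g_l)\le\sum_{j\in J}(h_j-g_j)\le\sum_{j\in J}(z_j-y_j)\le1,
\]
which proves \eqref{eq:shift}. By symmetry, \eqref{eq:shift} also holds with $g$ and $h$ interchanged.

Now let $a_i$ and $b_i$ be the $i$th coordinates of the isotonic regressions obtained by setting $y_i$ to $0$ and to $1$, respectively. Put $k=\lfloor\sqrt n\rfloor$, and extend $g$ by $g_j=0$ for $j<1$ and $g_j=1$ for $j>n$. By \eqref{eq:shift}, or trivially if an index is out of range,
\[
a_i=g_i,\quad b_i\le g_{i+k}+\frac1{k+1}\quad\text{if } y_i=0;
\qquad
b_i=g_i,\quad a_i\ge g_{i-k}-\frac1{k+1}\quad\text{if } y_i=1.
\]
In both cases $b_i-a_i\le g_{i+k}-g_{i-k}+1/(k+1)$. The increments $g_{j+1}-g_j$ are nonnegative with sum one, and each occurs in at most $2k$ of the differences $g_{i+k}-g_{i-k}$. Hence
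\begin{equation}\label{eq:width}
\frac1n\sum_{i=1}^n(b_i-a_i)\le\frac{2k}{n}+\frac1{k+1}\le\frac{3}{\sqrt n}.
\end{equation}

Finally, we prove \eqref{eq:main} by induction, the case $n=0$ being trivial. Its right-hand side is largest when $\pi(p_i)=g_i$ for all $i$, so let $\pi\in\Fup$ be a step function with these values. Let $q_i$ be the prediction at $p_i$ from the other $n-1$ observations, and let $E^{\mathrm{sym}}_{-i}$ be the e-value \eqref{eq:esym} of those observations. Since $b_i=g_i$ if $y_i=1$ and $a_i=g_i$ if $y_i=0$, formula \eqref{eq:va} gives
\[
E_{q_i}(p_i,y_i)=\frac{E_{g_i}(p_i,y_i)}{1+b_i-a_i}\ge e^{-(b_i-a_i)}E_{g_i}(p_i,y_i).
\]
Group the permutations in \eqref{eq:esym} by their last element, and apply the induction hypothesis to each $E^{\mathrm{sym}}_{-i}$ with the same $\pi$. This yields
\[
E^{\mathrm{sym}}_n=\frac1n\sum_{i=1}^nE^{\mathrm{sym}}_{-i}\,E_{q_i}(p_i,y_i)
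\ \ge\ e^{-6\sqrt{n-1}}\Big(\frac1n\sum_{i=1}^n e^{-(b_i-a_i)}\Big)\prod_{j=1}^nE_{g_j}(p_j,y_j).
\]
The average in parentheses is at least $e^{-3/\sqrt n}$ by Jensen's inequality and \eqref{eq:width}, and $6\sqrt{n-1}+3/\sqrt n\le6\sqrt n$. This proves \eqref{eq:main}. The bound in expectation follows on choosing $\pi=\pi^*$ and taking logarithms, since $\log E_{\pi^*(P)}(P,Y)$ is integrable with mean $D(\Q)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Part (ii) becomes short because one does not have to understand the best monotone bet in order to exhibit a profitable one. The identity map has slope one, so it stays monotone under every sufficiently small smooth perturbation. This explains why the restriction to isotonic recalibration excludes no alternative.

The same bets give a power bound without any moment condition, because \eqref{eq:main} and \eqref{eq:bet} do not use \eqref{eq:moment}. If $\Q\notin\mathcal{H}$, then $\mu_r\neq0$ for some $r$. The variables $P_i^r(Y_i-P_i)$ lie in $[-1,1]$, so by Hoeffding's inequality, $\mu_r\sum_{i=1}^nP_i^r(Y_i-P_i)\ge 3n\mu_r^2/4$ outside an event of probability at most $\exp(-n\mu_r^2/32)$. Summing \eqref{eq:bet} over the sample then shows that
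\[
\Q\big(\log E^{\mathrm{sym}}_n\ge n\mu_r^2/8-6\sqrt n\big)\ \ge\ 1-\exp(-n\mu_r^2/32).
\]

In part (iii), inequality \eqref{eq:shift} is the only fact about isotonic regression that requires an argument. The set $J$ in its proof intersects an upper with a lower level set. This is the classical device behind the max-min formula \citep{Ayer1955,Barlow1972}, but \eqref{eq:tilt} makes the formula itself unnecessary. Choosing $k=\lfloor\sqrt{n/2}\rfloor$ in \eqref{eq:width} gives the bound $2\sqrt{2/n}$ of \citet[Theorem 4]{Manokhin2026}, here with ties allowed. We have consulted the statement of that theorem but not its full proof. As the constants agree, it may well use the same summation, and we claim no priority for that step. The contribution of this article is a complete elementary proof of the power theorem in which both difficult parts follow from \eqref{eq:tilt}.

\end{document}
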